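# Modified Nyström Approximation with Block or Banded Corrections of Arbitrary Width

Claude

*Autonomous unpublished manuscript*

**Abstract:** We approximate an arbitrary $n\times n$ matrix $A$ by a low-rank matrix plus a correction supported on a prescribed pattern, and compare the squared Frobenius error with the best achievable at rank $k$. For block-diagonal patterns with blocks of any size, rank $4k$ attains the factor $1$. For staircase patterns, rank $\ell\ge k$ attains the factor $(\ell+1)/(\ell+1-k)$. For bands of any width, rank $O(k/\epsilon^2)$ attains the factor $1+\epsilon$. Each bound holds up to an additive $\zeta\|A\|_F^2$, where $\zeta$ does not affect the rank. The algorithms are deterministic and use $\mathrm{poly}(n,1/\epsilon,\log(1/\zeta))$ exact real operations and eigendecompositions. For symmetric inputs and patterns, the factor $1+\epsilon$ is also attained in the modified Nyström form $D+CUC^T$, with $O(k/\epsilon)$ columns of $A-D$ for block-diagonal patterns and $O(k/\epsilon^3)$ for bands. No incoherence or conditioning is assumed. The outputs need not be positive semi-definite.

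**Keywords:** kernel method; Nyström method; masked low-rank approximation; operator scaling

**MSC:** 65F55; 68W25

## 1. Introduction

The modified Nyström method approximates a kernel matrix $A$ by $CUC^T$, where $C$ consists of a few columns of $A$. With $O(k/\epsilon)$ columns it comes within a factor $1+\epsilon$ of the best rank-$k$ error [1,2]. Zhang, Sun, Liu and Chen [3] proposed a fast version aimed at sparse kernel matrices. For such matrices, however, the benchmark itself is weak. If a positive semi-definite matrix has unit diagonal and at most $s$ non-zeros per row, its spectral norm is at most $s$. Its best rank-$k$ approximation therefore captures at most a fraction $ks^2/n$ of $\|A\|_F^2$.

The usual remedy is to store short-range interactions in a separate matrix $D$ and to use low rank for the rest. The matrix $D$ may be a multiple of the identity [2], block diagonal [4], or supported on pairs of nearby points [5]. For a set $\Omega$ of positions, called a *mask*, the appropriate benchmark is

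$$\mathrm{OPT}_k(A,\Omega)=\inf\{\|A-D-L\|_F^2:\ D\text{ is supported on }\Omega,\ \operatorname{rank}L\le k\}.$$

For general masks this problem is NP-hard, even at $k=1$ [6]. Convex relaxations recover exact decompositions under incoherence assumptions [7]. The relative-error algorithms of [8] take time exponential in $k$ and in the rank of the mask's weight matrix, and the method of [9] multiplies $k$ by that rank. The rank of the weight matrix grows with the number of blocks, and it is about $n$ for a triangle.

The closest work is that of Musco, Musco and Woodruff [10]. They obtain rank $O(k/\epsilon)$ for block-diagonal masks and $k\cdot\mathrm{poly}(\log n/\epsilon)$ for banded and staircase masks. Their error bounds contain an additive term of order $\epsilon\|A\|_F^2$, which dominates when the model fits well. For the diagonal mask they also give a fixed-parameter algorithm with relative error. For triangular masks, optimal approximation is classical in the Hankel norm [11], but that norm is not the one considered here.

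In this paper, we obtain relative-error bounds at a rank that depends neither on $n$ nor on the size of the blocks or the width of the band. An additive term $\zeta\|A\|_F^2$ remains, but it affects only the running time, through $\log(1/\zeta)$. To our knowledge, these are the first polynomial-time guarantees of this kind. Our contributions are as follows.

- For staircase masks, a semidefinite program gives the factor $(\ell+1)/(\ell+1-k)$ at any rank $\ell\ge k$ (Theorem 1).
- For masks made of column-disjoint rectangles, at most $d$ of which meet any row, rank $\lceil(1+\sqrt d)^2k\rceil$ gives the factor $1$ (Theorem 2). For block-diagonal masks this rank is $4k$.
- Combining the two gives the factor $1+\epsilon$ at rank $O(k/\epsilon^2)$ for every band. For symmetric inputs and masks, it also gives a modified Nyström method that competes with $\mathrm{OPT}_k(A,\Omega)$ (Theorem 3).

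Section 2 fixes notation, and Section 3 develops the two basic algorithms. Section 4 assembles the Nyström method, Section 5 applies it to specific masks, and Section 6 concludes. Standard tools and two proofs are placed in the appendices.

## 2. Notation and Preliminaries

We write $[n]=\{1,\dots,n\}$, $X[\mathcal I,\mathcal J]$ for a submatrix, and $X[\mathcal I]=X[\mathcal I,\mathcal I]$. For symmetric $Q$, $\lambda_i(Q)$ is the $i$-th largest eigenvalue, and $\max(Q,a)$ is obtained by raising all eigenvalues below $a$ to $a$. Projectors are orthogonal, and $F^\perp=I-F$. Let

$$\tau_\ell(X)=\min_{\operatorname{rank}L\le\ell}\|X-L\|_F^2,\qquad \mathrm{err}_\Omega(X)=\sum_{(i,j)\notin\Omega}x_{ij}^2 .$$

Thus $\mathrm{OPT}_k(A,\Omega)=\inf_{\operatorname{rank}L\le k}\mathrm{err}_\Omega(A-L)$. By the Eckart–Young theorem,

$$\|X\|_F^2\le\tau_\ell(X)+\ell\|X\|_2^2. \tag{1}$$

**Definition 1** (Staircase). *A mask is a staircase if the columns can be ordered so that the sets $\mathcal O_t=\{i:(i,t)\notin\Omega\}$ satisfy $\mathcal O_1\supseteq\mathcal O_2\supseteq\cdots$.*

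**Definition 2** (Block mask). *A block mask of overlap $d\ge1$ is a set $\bigcup_{j=1}^p\mathcal I_j\times\mathcal J_j$, where the $\mathcal J_j$ partition the columns and each row belongs to at most $d$ of the sets $\mathcal I_j$.*

**Definition 3** ($(d,q)$-mask). *A $(d,q)$-mask is a subset $\Omega$ of a block mask $\Omega'=\bigcup_j\mathcal I_j\times\mathcal J_j$ of overlap $d$ with the following property. Each rectangle $\mathcal I_j\times\mathcal J_j$ can be split by rows into at most $q$ pieces, on each of which $\Omega$ is a staircase.*

A band of any width is a $(2,2)$-mask, as shown in Section 5. Masks are given together with these decompositions.

Throughout, $k\ge1$ and $0<\epsilon,\zeta<1$. We count exact real arithmetic operations and, as in [3], treat the SVD and the symmetric eigendecomposition as primitives of cubic cost. Each algorithm first rescales its input, so **all algorithms and proofs assume $\|A\|_F=1$**.

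The term involving $\zeta$ cannot be dropped in general. Take $A=I$ and mask the strict upper triangle. The rank-one matrices $(x^{i-j})$ with $x\to0$ show that $\mathrm{OPT}_1=0$, yet every matrix with zero error has rank $n$.

## 3. Main Lemmas and Theorems

We begin with staircases. Put $H_t=A[\mathcal O_t,[t]]$, a submatrix with no masked entry. Algorithm 1 first searches for a matrix $M$ that stands for the Gram matrix of the error. It then fills in the masked entries.

**Theorem 1.** *Let $A\in\mathbb R^{m\times n}$, let $\Omega$ be a staircase, and let $\ell\ge k$. In $\mathrm{poly}(m,n,\log(1/\zeta))$ operations, Algorithm 1 returns $L$ of rank at most $\ell$ such that*

$$\mathrm{err}_\Omega(A-L)\le\frac{\ell+1}{\ell+1-k}\,\mathrm{err}_\Omega(A-L^*)+\zeta\|A\|_F^2$$

*for every $L^*$ whose submatrices $L^*[\mathcal O_t,[t]]$ all have rank at most $k$. In particular, this holds for every $L^*$ of rank at most $k$.*

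---
**Algorithm 1** Staircase Approximation

1. **Input:** $A$, a staircase $\Omega$, ranks $k\le\ell$, and $\zeta$. If $\ell\ge n$, return $A$.
2. Find a feasible point, with value within $\zeta/(2k+2)$ of the optimum, of
$$\min\ \operatorname{tr}M\quad\text{s.t.}\quad M\succeq0,\quad 0\preceq X_t\preceq I,\quad \operatorname{tr}X_t\le k,\quad M[\mathcal O_t]\succeq H_t(I-X_t)H_t^T\quad(t\in[n]).$$
3. Set $\hat M=\frac{\ell+1}{\ell+1-k}M+\beta I$. Choose $\beta\in(0,\zeta/(2m)]$ so that the $2n$ matrices listed in Lemma 1 are non-singular.
4. Construct $\hat A$ from $\hat M$ by Lemma 1.
5. **Output:** a best rank-$\ell$ approximation $L$ of $\hat A$.
---

The completion step is a form of known results on the inertia of Hermitian completions [12] and on Hankel-norm approximation [11]. We include a direct proof.

**Lemma 1.** *Let $\hat M\succ0$ and $a_t=A[\mathcal O_t,\{t\}]$. Suppose that, for every $t$, the matrices*

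$$\hat M[\mathcal O_t]-H_tH_t^T\qquad\text{and}\qquad \hat M[\mathcal O_t]-H_tH_t^T+a_ta_t^T$$

*are non-singular, and that the first has at most $\ell$ negative eigenvalues. Then in $\mathrm{poly}(m,n)$ operations one can find $\hat A$, equal to $A$ outside $\Omega$, with $\tau_\ell(\hat A)\le\operatorname{tr}\hat M$.*

**Proof.** We choose the columns $\hat a_t$ in order, keeping $\Psi_t=\hat M-\sum_{i\le t}\hat a_i\hat a_i^T$ non-singular with at most $\ell$ negative eigenvalues. This holds at $t=0$.

Partition $\Psi=\Psi_{t-1}$ according to $\mathcal O_t$ and its complement. Since the sets $\mathcal O_i$ are nested, the leading block $\Psi_{11}$ is the second matrix in the statement. Hence $\Psi_{11}$ and its Schur complement $\Xi$ in $\Psi$ are non-singular. We take

$$\hat a_t=\begin{bmatrix}a_t\\ \Psi_{21}\Psi_{11}^{-1}a_t+y\end{bmatrix},\qquad\text{so that}\qquad \hat a_t^T\Psi^{-1}\hat a_t=a_t^T\Psi_{11}^{-1}a_t+y^T\Xi^{-1}y .$$

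If $\Xi$ is positive definite or empty, take $y=0$. Then $\Psi_t$ is congruent to $(\Psi_{11}-a_ta_t^T)\oplus\Xi$, which has the required properties by hypothesis.

Otherwise, take $y$ along an eigenvector of $\Xi$ with negative eigenvalue, long enough that $\hat a_t^T\Psi^{-1}\hat a_t\le0$. Then $\det(\Psi-x\hat a_t\hat a_t^T)=(1-x\hat a_t^T\Psi^{-1}\hat a_t)\det\Psi$ does not vanish for $x\in[0,1]$. So $\Psi_t$ has the same inertia as $\Psi$.

Finally, let $F$ project onto the negative eigenspace of $\Psi_n=\hat M-\hat A\hat A^T$. Then $\operatorname{rank}F\le\ell$ and $\|F^\perp\hat A\|_F^2\le\operatorname{tr}(F^\perp\hat M)\le\operatorname{tr}\hat M$. □

**Proof of Theorem 1.** Let $E$ equal $A-L^*$ outside $\Omega$ and zero on $\Omega$, and put $E_t=E[\mathcal O_t,[t]]$. Let $X_t^*$ project onto the row space of $L^*[\mathcal O_t,[t]]$. Then

$$H_t(I-X_t^*)H_t^T=E_t(I-X_t^*)E_t^T\preceq(EE^T)[\mathcal O_t].$$

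So the optimum of the program is at most $\|E\|_F^2=\mathrm{err}_\Omega(A-L^*)$.

Now consider the computed point. Let $\Pi_t$ project onto the eigenvectors of $X_t$ with eigenvalue above $k/(\ell+1)$. Since $\operatorname{tr}X_t\le k$, we have $\operatorname{rank}\Pi_t\le\ell$. Also $I-X_t\succeq\frac{\ell+1-k}{\ell+1}\Pi_t^\perp$, and therefore

$$\hat M[\mathcal O_t]-H_tH_t^T\succeq-H_t\Pi_tH_t^T .$$

Lemma 1 thus applies, and $\mathrm{err}_\Omega(A-L)\le\tau_\ell(\hat A)\le\operatorname{tr}\hat M$. This is the stated bound, because $\frac{\ell+1}{\ell+1-k}\le k+1$.

For the running time, the choice $L^*=0$ shows that the optimum is at most $1$, so we may add the constraint $M\preceq3I$. The point $M=2I$, $X_t=I/(2n)$ satisfies every constraint with slack at least $1/(2n)$, so Theorem A2 applies. Step 3 excludes at most $2mn$ values of $\beta$, which are found by eigendecomposition. □

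We turn to block masks. Order the columns so that $A=[A_1,\dots,A_p]$, where $A_j$ holds the columns in $\mathcal J_j$. Let $S_j$ consist of the columns of the identity indexed by $\mathcal I_j$. The matrices supported on $\Omega$ are then $[S_1Y_1,\dots,S_pY_p]$, and

$$\sum_jS_jS_j^T\preceq dI,\qquad s:=\sum_j|\mathcal I_j|\le dn .$$

**Theorem 2.** *Let $A\in\mathbb R^{n\times n}$, and let $\Omega$ be a block mask of overlap $d$. In $\mathrm{poly}(n,\log(1/\zeta))$ operations, Algorithm 2 returns $L$ of rank at most $\rho=\lceil(1+\sqrt d)^2k\rceil$ such that*

$$\mathrm{err}_\Omega(A-L)\le\max\{\mathrm{OPT}_k(A,\Omega),\ \zeta\|A\|_F^2\}.$$

*Moreover, $\|L\|_F\le(4n/\zeta)^{O(n)}\|A\|_F$.*

If $\rho\ge n$ we return $A$, so assume $\rho<n$. Set

$$u=\lceil2\sqrt d\,k\rceil+1,\qquad h=dk+\lfloor u/2\rfloor,\qquad r=k+\lceil u/2\rceil,\qquad \alpha=d+h/r .$$

Then $h+r-1=\rho$, $3\le r\le u$, and $\alpha-d\ge2/3$. Since $dk^2\le(u-1)^2/4$,

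$$h-\alpha k=\frac{\lfloor u^2/4\rfloor-dk^2}{r}\ge\frac{u-1}{2u}\ge\frac13. \tag{2}$$

Let $K=[A_1,S_1,\dots,A_p,S_p]$. The algorithm decreases the potential

$$\Phi(P,G)=\operatorname{tr}(PKGK^T)-\alpha\log\det P-\log\det G .$$

Here $P$ is $n\times n$ and $G=\operatorname{diag}(G_1,\dots,G_p)$, where $G_j\succ0$ has order $|\mathcal J_j|+|\mathcal I_j|$. Each block can be written uniquely as

$$G_j=g_jg_j^T,\qquad g_j=\begin{bmatrix}W_j^{1/2}&0\\-Y_jW_j^{1/2}&Z_j^{1/2}\end{bmatrix},\qquad W_j,Z_j\succ0 .$$

Put $g=\operatorname{diag}(g_j)$, $W=\operatorname{diag}(W_j)$, $B_j=A_j-S_jY_j$, and $B=[B_1,\dots,B_p]$. The matrix $B$ agrees with $A$ outside $\Omega$, and

$$\Sigma:=KGK^T=BWB^T+\sum_jS_jZ_jS_j^T. \tag{3}$$

We call $(P,G)$ *$w$-feasible* if $0\prec P\preceq I$ and $W\preceq wI$. This is a convex condition, because $W_j$ is the leading block of $G_j$. By least squares and Lemma A1(i), the best $w$-feasible $G$ for a given $P$ is

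$$Z_j=(S_j^TPS_j)^{-1},\qquad Y_j=Z_jS_j^TPA_j,\qquad W=\max(\Gamma,1/w)^{-1}, \tag{4}$$

where $\Gamma=\operatorname{diag}(\Gamma_j)$ and $\Gamma_j=B_j^TPB_j$. The best $P$ for a given $G$ is $\max(\Sigma/\alpha,1)^{-1}$.

These updates resemble reweighted least squares for the log-determinant [13] and operator scaling [14]. The cap on $W$ plays the role of the leverage-reducing weights of [15]. We raise the cap slowly and keep the best matrix $B$ encountered.

---
**Algorithm 2** Block Scaling

1. **Input:** $A$, a block mask $\Omega$ of overlap $d$, a rank $k$, and $\zeta$.
2. Set $\nu=(d+1)n$, $\sigma=1/(15\nu)$, $\delta=\sigma^2/8$, $R=c_0n\log(4n/\zeta)$, and $\xi=\delta^2/(16n\nu R^2)$. Here $c_0$ is a sufficiently large absolute constant.
3. Set $P^{(0)}=I$ and $w_t=e^{t\xi}/2$. Let $t_*$ be the first index with $w_{t_*}\ge2n/\zeta$.
4. For $t=0,\dots,t_*$, compute $G^{(t)}$ from $P^{(t)}$ and $w_t$ by (4), and set $P^{(t+1)}=\max(\Sigma^{(t)}/\alpha,1)^{-1}$.
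5. **Output:** a best rank-$\rho$ approximation $L$ of the matrix $B^{(t)}$ that minimizes $\tau_\rho(B^{(t)})$.
---

At $t=0$, the matrix $B$ is $A$ with its masked entries set to zero. Hence

$$\Gamma^{(0)}\preceq I,\qquad W^{(0)}=I/2,\qquad Z_j^{(0)}=I,\qquad \Sigma^{(0)}\preceq(d+\tfrac12)I\prec\alpha I,\qquad P^{(1)}=I. \tag{5}$$

Write $X\approx X'$ for $e^{-\sigma}X\preceq X'\preceq e^\sigma X$. The next lemma, proved in Appendix B, says that the iterates never jump.

**Lemma 2.** *We have $P^{(t+1)}\approx P^{(t)}$ for $t\le t_*$, and $G^{(t+1)}\approx G^{(t)}$ for $t<t_*$. Also $\|B^{(t)}\|_F\le(4n/\zeta)^{O(n)}$.*

In the following two lemmas we fix $t$, drop it from the notation, and write $P_+=P^{(t+1)}$. Define

$$N_j=P^{1/2}B_jW_j^{1/2},\qquad N=[N_1,\dots,N_p],\qquad Q_j=P^{1/2}S_jZ_j^{1/2}.$$

Equation (4) gives

$$Q_j^TQ_j=I,\qquad Q_j^TN_j=0,\qquad N_j^TN_j\preceq I. \tag{6}$$

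In particular, $\|N\|_F^2\le n$. The first lemma compares $N$ with every competing decomposition, however large its masked entries are.

**Lemma 3.** $\|N\|_F^2\le w\,\mathrm{OPT}_k(A,\Omega)+e^\sigma\alpha k$.

**Proof.** Let $A=[S_1Y_1^*,\dots,S_pY_p^*]+L^*+E$ with $\operatorname{rank}L^*\le k$. Put

$$\Delta_j=Z_j^{-1/2}(Y_j-Y_j^*)W_j^{1/2},\qquad V_j=(I+\Delta_j^T\Delta_j)^{-1/2},\qquad V=\operatorname{diag}(V_j),$$

and let $X=P^{1/2}(L^*+E)W^{1/2}V$. Since $P\preceq I$, $V\preceq I$ and $W\preceq wI$, we have $\tau_k(X)\le w\|E\|_F^2$. The $j$-th column block of $X$ is

$$X_j=[N_j,\ Q_j]\begin{bmatrix}V_j\\ \Delta_jV_j\end{bmatrix},$$

and the right-hand factor has orthonormal columns. Since $[N_1,Q_1,\dots,N_p,Q_p]=P^{1/2}Kg$, it follows that

$$\|X\|_2^2\le\|\Sigma^{1/2}P\Sigma^{1/2}\|_2\le e^\sigma\|\Sigma^{1/2}P_+\Sigma^{1/2}\|_2\le e^\sigma\alpha .$$

On the other hand, (6) gives

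$$\|X_j\|_F^2=\operatorname{tr}(N_j^TN_jV_j^2)+\operatorname{tr}(I-V_j^2)=\|N_j\|_F^2+\operatorname{tr}\big((I-N_j^TN_j)(I-V_j^2)\big)\ge\|N_j\|_F^2 .$$

By (1), $\|N\|_F^2\le\|X\|_F^2\le w\|E\|_F^2+e^\sigma\alpha k$. Take the infimum over decompositions. □

The second lemma bounds the error of $B$ in terms of $N$. Let

$$\omega=\max\{\lambda_r(\Sigma)/\alpha,\ w\lambda_h(\Gamma)\}.$$

**Lemma 4.** *If $\omega\le1$, then $w\,\tau_\rho(B)\le2n$. If $e^{-2\sigma}\le\omega\le1$, then*

$$w\,\tau_\rho(B)\le\|N\|_F^2-h+4\sigma\nu .$$

**Proof.** Choose an eigenbasis of $\Gamma$ in which each vector is supported on one block. Let $F$ project onto the top $r-1$ eigenvectors of $\Sigma$, and let $H$ project onto the top $h-1$ eigenvectors of $\Gamma$. Add the next eigenvector to $H$ if $\omega=w\lambda_h(\Gamma)$, and to $F$ otherwise. The two ranks then sum to $\rho$.

Since $\omega\le1$, we have $P_+F^\perp=F^\perp$ and $WH^\perp=wH^\perp$. With $N_+=P_+^{1/2}BW^{1/2}$, this gives

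$$w\,\tau_\rho(B)\le w\|F^\perp BH^\perp\|_F^2=\|F^\perp N_+H^\perp\|_F^2. \tag{7}$$

The first claim follows from $\|N_+\|_F^2\le e^\sigma\|N\|_F^2\le2n$. Now let $\omega\ge e^{-2\sigma}$.

Suppose that $H$ has rank $h$. Then $\|NH\|_F^2=\sum_{i\le h}\min\{1,w\lambda_i(\Gamma)\}\ge(1-2\sigma)h$. Hence (7) is at most

$$e^\sigma\|NH^\perp\|_F^2\le\|NH^\perp\|_F^2+2\sigma n\le\|N\|_F^2-h+4\sigma n .$$

Suppose instead that $F$ has rank $r$. Then $\operatorname{tr}(FP_+\Sigma)=\sum_{i\le r}\min\{\alpha,\lambda_i(\Sigma)\}\ge(1-2\sigma)\alpha r$. Using $FP_+=P_+-F^\perp$, $P_+\preceq e^\sigma P$ and $Z_j\succeq I$, we obtain

$$\sum_j\operatorname{tr}(FP_+S_jZ_jS_j^T)\le e^\sigma s-\sum_j\operatorname{tr}(F^\perp S_jS_j^T)\le2\sigma s+dr .$$

By (3) and $(\alpha-d)r=h$, it follows that $\|FN_+\|_F^2\ge h-2\sigma(\alpha r+s)$. Hence (7) is at most

$$\|N_+\|_F^2-\|FN_+\|_F^2\le\|N\|_F^2-h+2\sigma(n+s+\alpha r).$$

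Finally, $n+s\le\nu$ and $\alpha r=dr+h\le\nu$. □

**Proof of Theorem 2.** Write $\omega_t$ for the value of $\omega$ at step $t$. By (5), $\omega_0<1$. Lemma 2 gives $\Sigma^{(t+1)}\preceq e^\sigma\Sigma^{(t)}$. It also gives $\Gamma^{(t+1)}\preceq e^\sigma\Gamma^{(t)}$, because

$$x^T\Gamma_jx=\min_y\|P^{1/2}(A_jx-S_jy)\|_2^2 .$$

Since $\xi\le\sigma$, we conclude that $\omega_{t+1}\le e^{2\sigma}\omega_t$.

If $\omega_{t_*}\le1$, Lemma 4 gives $\tau_\rho(B^{(t_*)})\le2n/w_{t_*}\le\zeta$. Otherwise, some step has $e^{-2\sigma}\le\omega_t\le1$. At that step, Lemmas 3 and 4, inequality (2), and $\alpha k<h\le\nu/2$ give

$$w\,\tau_\rho(B)\le w\,\mathrm{OPT}_k(A,\Omega)-\tfrac13+5\sigma\nu=w\,\mathrm{OPT}_k(A,\Omega).$$

The error bound follows because $B$ agrees with $A$ outside $\Omega$. The norm bound follows from Lemma 2. There are $O(\xi^{-1}\log(4n/\zeta))$ iterations, each of polynomial cost. □

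The last lemma links the two algorithms. It is a block form of leverage score sampling. A related structural fact for entrywise sparse masks appears in [10, Appendix A].

**Lemma 5.** *Let $\Omega'=\bigcup_j\mathcal I_j\times\mathcal J_j$ have overlap $d$, let $X\in\mathbb R^{n\times n}$, and let $0<\eta\le1$. There is a random matrix $X'$ supported on $\Omega'$, with $\mathbb EX'=X$ on $\Omega'$, such that*

$$\sum_j\operatorname{rank}X'[\mathcal I_j,\mathcal J_j]\le\Big\lceil\frac{d\operatorname{rank}X}{\eta}\Big\rceil\ \text{ always},\qquad \mathbb E\sum_{(a,b)\in\Omega'}(x'_{ab}-x_{ab})^2\le\eta\,\mathrm{err}_{\Omega'}(X).$$

**Proof.** For each $j$, choose an orthonormal basis $(v_{ji})_i$ of the column space of $X$ such that the vectors $S_j^Tv_{ji}$ are mutually orthogonal. Put $\mu_{ji}=\|S_j^Tv_{ji}\|_2^2$, and write the $j$-th column block of $X$ as $\sum_iv_{ji}c_{ji}^T$. Then

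$$\sum_{j,i}\mu_{ji}\le d\operatorname{rank}X,\qquad \mathrm{err}_{\Omega'}(X)=\sum_{j,i}(1-\mu_{ji})\|c_{ji}\|_2^2 .$$

Select the pair $(j,i)$ with marginal probability $\pi_{ji}=\min\{1,\mu_{ji}/\eta\}$. To do so, lay half-open intervals of these lengths end to end and select those that meet a uniformly shifted copy of $\mathbb Z$. At most $\lceil\sum\pi_{ji}\rceil$ pairs are selected.

Let $X'[\mathcal I_j,\mathcal J_j]$ be the sum of $\pi_{ji}^{-1}S_j^Tv_{ji}c_{ji}^T$ over the selected $i$. This is unbiased. By orthogonality, its expected squared error is

$$\sum_{\mu_{ji}>0}(\pi_{ji}^{-1}-1)\mu_{ji}\|c_{ji}\|_2^2\le\sum_{j,i}\max\{\eta-\mu_{ji},0\}\|c_{ji}\|_2^2\le\eta\,\mathrm{err}_{\Omega'}(X).\qquad\square$$

## 4. Masked Modified Nyström Method

### 4.1. Description of the Algorithm

Algorithm 3 has three stages. It first fits the entries outside the enclosing block mask $\Omega'$. It then fits the residual on the staircases inside $\Omega'$, which share one rank budget. Lemma 5 will show that this budget need not grow with the number of staircases. Finally, it selects columns of the corrected matrix.

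---
**Algorithm 3** Masked Nyström

1. **Input:** $A$, a $(d,q)$-mask $\Omega\subseteq\Omega'$, and parameters $k,\epsilon,\zeta$.
2. Set $\eta=1/\lceil8/\epsilon\rceil$, $\zeta'=\zeta/6$, $\rho=\lceil(1+\sqrt d)^2k\rceil$, and $\kappa=\lceil2d\rho/\eta\rceil$.
3. Compute $L_0$ by Algorithm 2 on $(A,\Omega',k,\zeta')$. If $\Omega=\Omega'$, set $L=L_0$ and $\ell_*=\rho$, and go to Step 6.
4. For each piece and each $k'\in[n]$, run Algorithm 1 on that piece of $A-L_0$, with ranks $k'$ and $(1+1/\eta)k'$ and absolute additive error $\zeta'/n^2$. For $k'=0$, use the zero matrix.
5. Choose one value $k'=k_j$ for all the pieces of each rectangle $j$, minimizing the total error of the pieces subject to $\sum_jk_j\le\kappa$. Let $L$ be $L_0$ plus the chosen outputs, padded with zeros. Set $\ell_*=\rho+q(1+1/\eta)\kappa$.
6. Let $D$ equal $A-L$ on $\Omega$ and zero elsewhere.
7. If $A$ and $\Omega$ are symmetric, set $\bar D=(D+D^T)/2$. Apply Theorem A1 to $A-\bar D$ with rank $2\ell_*$ to obtain $C',U',R'$, and set
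$$C=[C',R'^T],\qquad U=\frac12\begin{bmatrix}0&U'\\U'^T&0\end{bmatrix}.$$
8. **Output:** $D,L$ and, in the symmetric case, $\bar D,C,U$.
---

### 4.2. Analysis of Running-Time

1. Step 3 has polynomial cost by Theorem 2.
2. There are at most $n^2$ non-empty pieces, so Step 4 makes at most $n^3$ calls to Algorithm 1. By the norm bound in Theorem 2, relative accuracy $(\zeta/(4n))^{O(n)}$ suffices in each call.
3. Step 5 is a knapsack dynamic program with integer budget $\min\{\kappa,n^2\}$.
4. Step 7 has polynomial cost by Theorem A1.

The total is $\mathrm{poly}(n,1/\epsilon,\log(1/\zeta))$ operations. The algorithm uses no randomness, since Lemma 5 enters only the analysis.

### 4.3. Error Bound

The following theorem is proved in Appendix C.

**Theorem 3.** *Let $A\in\mathbb R^{n\times n}$, and let $\Omega$ be a $(d,q)$-mask. Algorithm 3 returns $D$ supported on $\Omega$ and $L$ of rank $O(qd^2k/\epsilon^2)$ such that*

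$$\|A-D-L\|_F^2\le(1+\epsilon)\,\mathrm{OPT}_k(A,\Omega)+\zeta\|A\|_F^2 .$$

*If $A$ and $\Omega$ are symmetric, then $\bar D$ and $U$ are symmetric, $\bar D$ is supported on $\Omega$, and*

$$\|A-\bar D-CUC^T\|_F^2\le(1+3\epsilon)\,\mathrm{OPT}_k(A,\Omega)+2\zeta\|A\|_F^2 .$$

*The matrix $C$ consists of $O(qd^2k/\epsilon^3)$ columns of $A-\bar D$. If $\Omega=\Omega'$ is a block mask, it consists of $O(dk/\epsilon)$ such columns.*

The columns in $C$ agree with the corresponding columns of $A$ outside the mask.

## 5. Examples

**Bands.** Suppose that column $t$ is masked exactly on a non-empty interval of rows $[a_t,b_t]$, where $a_t$ and $b_t$ are non-decreasing in $t$. This covers bands of any width. It also covers the pattern $|x_i-x_j|\le\theta$ for sorted points on a line.

Group the columns greedily. Let $t_j$ be the first unassigned column, put $z_j=b_{t_j}$, and let $\mathcal J_j$ contain all unassigned columns with $a_t\le z_j$. Every interval of this group contains $z_j$. Their union $\mathcal I_j$ lies in $(z_{j-1},z_{j+1}]$, with missing endpoints read as $0$ and $n$. So the overlap is at most $2$. Splitting $\mathcal I_j$ after row $z_j$ gives two staircases. The mask is therefore a $(2,2)$-mask.

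**Neighbouring cells.** Partition points of $\mathbb R^p$ by a cubic grid, and mask all pairs lying in equal or touching cells. This is a block mask of overlap $3^p$, however many points each cell contains.

Table 1 compares the resulting bounds with those of [10].

**Table 1.** The middle column allows an additive error of order $\epsilon\|A\|_F^2$. The right column allows an additive $\zeta\|A\|_F^2$, with ranks independent of $\zeta$.

| Mask | Rank in [10] | Rank and error factor here |
|---|---|---|
| Block diagonal | $O(k/\epsilon)$ | $4k$, factor $1$ |
| $d$ blocks per block row | $O(dk/\epsilon)$ | $\lceil(1+\sqrt d)^2k\rceil$, factor $1$ |
| Staircase (monotone missing data) | $k\cdot\mathrm{poly}(\log n/\epsilon)$ | $k+\lceil k/\epsilon\rceil$, factor $1+\epsilon$ |
| Band | $k\cdot\mathrm{poly}(\log n/\epsilon)$ | $O(k/\epsilon^2)$, factor $1+\epsilon$ |

**Quasiseparable matrices.** A matrix is quasiseparable of order $k$ if every submatrix lying strictly below or strictly above the diagonal has rank at most $k$.

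**Corollary 1.** *Given $A\in\mathbb R^{n\times n}$ and $\ell\ge k$, one can compute, in $\mathrm{poly}(n,\log(1/\zeta))$ operations, a quasiseparable $\tilde A$ of order $\ell$ such that*

$$\|A-\tilde A\|_F^2\le\frac{\ell+1}{\ell+1-k}\|A-A^*\|_F^2+\zeta\|A\|_F^2$$

*for every quasiseparable $A^*$ of order $k$.*

**Proof.** Apply Theorem 1, with $\zeta/2$ and $\mathcal O_t=\{t+1,\dots,n\}$, to $A$ and to $A^T$. Take the two strict triangles of $\tilde A$ from the two outputs, and copy the diagonal of $A$. □

For the related hierarchically semi-separable format, [16] obtains a factor logarithmic in $n$ at the same rank. The factor in Corollary 1 does not depend on $n$.

## 6. Conclusions

A low-rank matrix and a block or banded correction can be fitted jointly in polynomial time, with relative error up to an exponentially small additive term. The rank needed does not depend on the dimension, the block sizes or the bandwidth. For symmetric block-diagonal corrections, the modified Nyström form needs $O(k/\epsilon)$ columns, the same order as with no correction.

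The running times are polynomials of high degree. We have not run experiments or analyzed finite precision. Open questions include input-sparsity running time, positive semi-definite outputs, rank $O(k)$ with factor $1$ for bands, and exact distance-threshold masks in two or more dimensions.

## Appendix A. Key Theorems Used in Our Proofs

**Theorem A1** ([17, Theorem 7.1]). *Given $B\in\mathbb R^{n\times n}$, $\ell\ge1$ and $0<\epsilon<1$, a deterministic algorithm using $\mathrm{poly}(n,1/\epsilon)$ operations finds $O(\ell/\epsilon)$ columns $C'$ of $B$, $O(\ell/\epsilon)$ rows $R'$ of $B$, and a matrix $U'$ with $\|B-C'U'R'\|_F^2\le(1+\epsilon)\tau_\ell(B)$.*

The cited statement assumes $\ell<\operatorname{rank}B$. Otherwise, a column basis and a row basis give an exact decomposition.

**Theorem A2** ([18]). *Suppose that the data and the feasible set of a semidefinite program are bounded in norm by $\Lambda\ge2$. Suppose also that a point is given at which every constraint matrix is $\succeq I/\Lambda$. Then a feasible point with value within $\zeta$ of the optimum can be found in a number of operations polynomial in the dimensions and $\log(\Lambda/\zeta)$.*

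**Lemma A1.** *Let $f(X)=\operatorname{tr}(QX)-\beta\log\det X$ for $X\succ0$, where $Q\succeq0$ and $\beta\ge1$.*

*(i) The minimizer of $f$ subject to $X\preceq wI$ is $\max(Q/\beta,1/w)^{-1}$.*

*(ii) Let $X$ minimize $f$ over a convex set, and let $X'$ in that set satisfy $f(X')\le f(X)+\sigma^2/4$, where $0<\sigma\le1$. Then $e^{-\sigma}X\preceq X'\preceq e^\sigma X$.*

**Proof.** (i) At the stated point, the gradient $Q-\beta X^{-1}$ is negative semi-definite and annihilates $wI-X$. These are the optimality conditions of this convex problem.

(ii) Let $e^{y_i}$ be the eigenvalues of $X^{-1}X'$. First-order optimality gives $f(X')-f(X)\ge\beta\sum_i(e^{y_i}-1-y_i)$. Each term is non-negative, and it exceeds $\sigma^2/4$ if $|y_i|>\sigma$. □

## Appendix B. Lemma 2 Proof

**Step 1: the iterates are bounded.** Every cap used by the algorithm satisfies $1/2\le w\le4n/\zeta$. By (5), the initial potential is at most $s+2n$. The potential never increases, since the feasible sets grow with $w$.

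For any $w$-feasible pair, write $P_j=S_j^TPS_j$. Then

$$\begin{aligned}\Phi-s+n\log w={}&\|P^{1/2}BW^{1/2}\|_F^2+\sum_j\big[\operatorname{tr}(P_jZ_j)-\log\det(P_jZ_j)-|\mathcal I_j|\big]\\&+\Big[\sum_j\log\det P_j-\alpha\log\det P\Big]+\big[-\log\det(W/w)\big].\end{aligned}$$

Jensen's inequality in an eigenbasis of $P_j$ gives $\log\det P_j\ge\operatorname{tr}(S_j^T(\log P)S_j)$. Since $\log P\preceq0$ and $\sum_jS_jS_j^T\preceq dI$, the third term is at least $-(\alpha-d)\log\det P\ge-\frac23\log\det P$.

All four terms are therefore non-negative. On the sublevel set $\{\Phi\le s+2n\}$, each is at most $\Theta=2n+n\log(4n/\zeta)$. This has the following consequences.

- The third and fourth terms bound the norms of $P^{-1}$ and $W^{-1}$ by $e^{O(\Theta)}$.
- The second term then gives the same bound for $Z_j$ and $Z_j^{-1}$.
- The first term gives it for $B$, and hence for $Y_j=S_j^T(A_j-B_j)$.

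This proves the claim about $\|B^{(t)}\|_F$, and it bounds $g$ and $g^{-1}$ by $e^{O(\Theta)}$. For $c_0$ large enough, all eigenvalues of $P$ and $G$ on the sublevel set thus lie in $[e^{-R/2},e^{R/2}]$. In particular, the minimum $\Phi^*(w)$ over $w$-feasible pairs is attained.

**Step 2: a gap forces progress.** We use convexity along geodesics of positive definite matrices, as in the analysis of operator scaling [19]. Fix $t$, write $(P,G)=(P^{(t)},G^{(t)})$, and put

$$\gamma_t=\Phi(P,G)-\Phi^*(w_t),\qquad \theta_t=\Phi(P,G)-\Phi(P^{(t+1)},G).$$

We claim that

$$\theta_t\ge\frac{\min\{\gamma_t,1\}^2}{16\nu R^2}. \tag{A1}$$

Let $(P^*,G^*)$ attain $\Phi^*(w_t)$. Define $\Lambda_1=\log(P^{-1/2}P^*P^{-1/2})$ and $\Lambda_2=\log(g^{-1}G^*g^{-T})$. Both have spectral norm at most $R$, and $\Lambda_2$ is block diagonal. For $x,y\in[0,1]$, let

$$P(x)=P^{1/2}e^{x\Lambda_1}P^{1/2},\qquad G(y)=g\,e^{y\Lambda_2}g^T .$$

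Convexity of the scalar exponential gives $P(x)\preceq(1-x)P+xP^*$ and $G(y)\preceq(1-y)G+yG^*$. So these pairs are $w_t$-feasible.

Put $T=P^{1/2}Kg$. By (6), $\|T\|_F^2\le n+s\le\nu$. We have

$$f(x,y):=\Phi(P(x),G(y))=\operatorname{tr}(e^{x\Lambda_1}Te^{y\Lambda_2}T^T)-\alpha x\operatorname{tr}\Lambda_1-y\operatorname{tr}\Lambda_2+\text{const}.$$

In eigenbases of $\Lambda_1$ and $\Lambda_2$, the function $f(x,x)$ is a non-negative combination of exponentials plus an affine function. It is thus convex, and

$$f(x,x)\le f(0,0)-x\gamma_t .$$

Both updates of the algorithm are exact minimizations, so $f(0,x)\ge f(0,0)$ and $f(x,0)\ge f(0,0)-\theta_t$. For $xR\le1$ we have $\|e^{x\Lambda_i}-I\|_2\le2xR$. Therefore

$$\begin{aligned}f(x,x)&=f(x,0)+f(0,x)-f(0,0)+\operatorname{tr}\big((e^{x\Lambda_1}-I)T(e^{x\Lambda_2}-I)T^T\big)\\&\ge f(0,0)-\theta_t-4x^2R^2\nu .\end{aligned}$$

Hence $\theta_t\ge x\gamma_t-4x^2R^2\nu$. Taking $x=\min\{\gamma_t,1\}/(8\nu R^2)$ proves (A1).

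**Step 3: the gap stays small.** By (5), $\theta_0=0$, so (A1) gives $\gamma_0=0$. Replacing $W$ by $e^{-\xi}W$ turns a $w_{t+1}$-feasible pair into a $w_t$-feasible pair and raises $\Phi$ by at most $n\xi$. Thus $\Phi^*(w_t)\le\Phi^*(w_{t+1})+n\xi$.

Suppose that $\gamma_t\le\delta$. The function $\gamma-\gamma^2/(16\nu R^2)$ is increasing on $[0,1]$, so

$$\gamma_{t+1}\le\gamma_t-\theta_t+n\xi\le\delta-\frac{\delta^2}{16\nu R^2}+n\xi=\delta .$$

By induction, $\gamma_t\le\delta$ for every $t\le t_*$.

It follows that each update of $P$ decreases $\Phi$ by at most $\delta$. Each update of $G$ decreases it by at most $\delta+n\xi\le2\delta=\sigma^2/4$. In both cases the old iterate is feasible for the convex problem that defines the new one. Lemma A1(ii) now gives $P^{(t+1)}\approx P^{(t)}$ and $G^{(t+1)}\approx G^{(t)}$. □

## Appendix C. Theorem 3 Proof

By construction, $\operatorname{rank}L\le\ell_*$. Since $\rho\le4dk$, we have $\ell_*=O(qd^2k/\epsilon^2)$, and $\ell_*=O(dk)$ when $\Omega=\Omega'$. In the latter case the first error bound follows from Theorem 2.

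In the general case, let $L^*$ be any matrix of rank at most $k$. Write $\mathrm{err}_\Omega(A-L^*)=e_1+e_2$, where $e_1$ is the contribution of the positions outside $\Omega'$ and $e_2$ is that of $\Omega'\setminus\Omega$. Theorem 2 gives $\mathrm{err}_{\Omega'}(A-L_0)\le e_1+\zeta'$. Hence $X=L^*-L_0$ satisfies

$$\operatorname{rank}X\le2\rho,\qquad \mathrm{err}_{\Omega'}(X)\le4e_1+2\zeta'.$$

Apply Lemma 5 to $X$. On $\Omega'\setminus\Omega$ we have $A-L_0-X'=(A-L^*)+(X-X')$, and the second summand has mean zero. The cross term vanishes in expectation, so some outcome $X'$ satisfies

$$\sum_{(a,b)\in\Omega'\setminus\Omega}(A-L_0-X')_{ab}^2\le e_2+\eta(4e_1+2\zeta').$$

The ranks $k_j=\operatorname{rank}X'[\mathcal I_j,\mathcal J_j]$ sum to at most $\kappa$, so they are an admissible choice in Step 5. On every piece of rectangle $j$, the matrix $X'$ has rank at most $k_j$. At output rank $(1+1/\eta)k_j$, the factor in Theorem 1 is at most $1+\eta$. If $k_j=0$, the output equals $X'$ on these pieces. The additive errors of all pieces sum to at most $\zeta'$.

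Step 5 does at least as well as this choice, and it changes no entry outside $\Omega'$. Therefore

$$\mathrm{err}_\Omega(A-L)\le e_1+\zeta'+(1+\eta)\big(e_2+\eta(4e_1+2\zeta')\big)+\zeta'\le(1+8\eta)(e_1+e_2)+6\zeta'.$$

Now $\|A-D-L\|_F^2=\mathrm{err}_\Omega(A-L)$, $8\eta\le\epsilon$, and $6\zeta'=\zeta$. Taking the infimum over $L^*$ proves the first bound.

Finally, let $A$ and $\Omega$ be symmetric. Taking the symmetric part of a matrix does not increase its Frobenius norm, and $(L+L^T)/2$ has rank at most $2\ell_*$. So $\tau_{2\ell_*}(A-\bar D)\le\|A-D-L\|_F^2$. Since $A-\bar D$ is symmetric, $C=[C',R'^T]$ consists of $O(\ell_*/\epsilon)$ of its columns. The matrix $CUC^T$ is the symmetric part of $C'U'R'$. By Theorem A1,

$$\|A-\bar D-CUC^T\|_F^2\le(1+\epsilon)\|A-D-L\|_F^2\le(1+3\epsilon)\,\mathrm{OPT}_k(A,\Omega)+2\zeta .\qquad\square$$
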